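# Sharp Error Bounds for the Value Function Approach to Bilevel Hyperparameter Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Value function methods for hyperparameter selection replace exact training by a small training gap. We determine how far a model with a small gap can be from every exactly trained model. Suppose the training loss and penalties are built from polyhedral functions and $q$ strongly convex functions of linear maps. We prove that, on bounded sets, a gap of $\epsilon$ implies a distance of $O(\epsilon^{1/(q+1)})$. For the sparse group lasso with $J$ hyperparameters, the exponent is $1/(J+1)$, and an explicit instance attains it. On that instance, with squared validation loss, the $\epsilon$-relaxation proposed by Gao et al. (2022) underestimates the optimal value by $\Theta(\epsilon^{1/(J+1)})$. Their penalized problem with parameter $\alpha$ underestimates it by $\Theta(\alpha^{-1/J})$. For almost every sufficiently wide design, with groups of size at least two, the sharp error bound exponent is $1/3$.

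## 1. Introduction

Choosing regularization weights by validation leads to the bilevel program (BLP)

$$\min_{x\in\mathbb R^n,\ \lambda\in\mathbb R^J_+} L(x)\quad\text{s.t.}\quad x\in\arg\min_y\Big\{l(y)+\sum_{i=1}^J\lambda_iP_i(y)\Big\}.\tag{1}$$

The validation loss $L$, the training loss $l$ and the penalties $P_i\ge0$ are finite convex functions. The lower-level (LL) problem need not be smooth or strongly convex.

Our main example is the sparse group lasso (SGL). Its loss is $l(x)=\frac12\|Ax-b\|^2$ with $A\in\mathbb R^{N\times n}$. The features are partitioned into $M$ groups, and the $J=M+1$ penalties are $\|x^{(1)}\|,\dots,\|x^{(M)}\|$ and $\|x\|_1$. Unmarked norms are Euclidean.

Gao et al. (2022) replace the weights $\lambda$ by bounds on the penalties, which makes the LL value function convex. Their algorithm VF-iDCA penalizes the resulting value function constraint. Its convergence theory assumes bounded penalty parameters, and they suggest relaxing the constraint by $\epsilon>0$ to secure this. We ask how much accuracy the relaxation and the penalization lose.

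### 1.1 Related Work

Ye et al. (2023) study the $\epsilon$-relaxation and show that it satisfies a constraint qualification. Bai et al. (2026) study limiting stationarity when the multipliers of a gap function reformulation are unbounded. Quantitative guarantees rest on error bounds. Shen and Chen (2023) assume a quadratic bound that is uniform in the upper-level variable. For a single LL problem, a Hölder bound is known to give sharp penalty rates (arXiv:2612.28016). Our concern is which bound holds when the hyperparameters vary.

At fixed $\lambda$, the SGL has an error bound with exponent $1/2$, whose constant depends on $\lambda$ (Zhang et al., 2013; see also Zhou and So, 2017; Li and Li, 2026). At fixed bounds on the penalties, the LL solutions form a system of convex quadratic inequalities. The exponents of such systems can be exponentially small in the number of inequalities (Wang and Pang, 1994). General bounds for parametric polynomial systems deteriorate exponentially with the dimension (Li et al., 2018).

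Two extremes are well understood. Fully linear LL problems have exponent $1$ (Ye and Zhu, 1995; Mehlitz et al., 2021). Strongly convex problems have exponent $1/2$, also in the related setting of multiobjective merit functions (Tanabe et al., 2024).

### 1.2 Our Motivations and Contributions

High-dimensional regression lies between these extremes. To our knowledge, its sharp exponent over all hyperparameters was not known. We contribute the following.

- We prove an error bound whose exponent $1/(q+1)$ does not depend on the dimension or on the number of polyhedral penalties (Theorem 3.1, under Assumption 3.1).
- We construct SGL instances that attain this exponent for every $J\ge2$. Accuracy $\delta$ in the optimal value then requires $\epsilon=O(\delta^{J+1})$ or $\alpha=\Omega(\delta^{-J})$ (Theorem 3.2).
- For validation data and a starting point depending on $\delta$, VF-iDCA needs $\Omega(\delta^{-(J-1)})$ iterations to come within $\delta$ of any trained model (Theorem 3.3).
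- If $n\ge N+M$, $b\ne0$ and all groups have size at least two, the sharp exponent is $1/3$ for almost every design (Theorem 4.1).

*Table 1. Error bound exponents for the SGL.*

| Distance measured to | Exponent | Source |
|---|---|---|
| Solutions at fixed $\lambda$ | $1/2$, not uniform in $\lambda$ | known |
| Solutions at fixed penalty bounds | at most $2^{-M}$ in the worst case | Proposition 3.1 |
| All trained models, worst case | exactly $1/(J+1)$ | Theorems 3.1, 3.2 |
| All trained models, generic wide design | exactly $1/3$ | Theorem 4.1 |

## 2. The Value Function Gap and Its Relaxations

### 2.1 Hyperparameter Decoupling and Trained Models

Write $P=(P_1,\dots,P_J)$ and

$$v(r)=\inf\{l(y):P(y)\le r\},$$

and let $S_c(r)$ be the set of minimizers. As in Gao et al. (2022), we assume that $l$ is bounded below, that $v$ is finite on the open orthant, and that the LL problems in (1) have solutions.

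Define the **gap** and the set of **trained models** by

$$G(x)=l(x)-v(P(x))\ge0,\qquad \mathcal X=\{x:G(x)=0\}=\bigcup_r S_c(r).$$

The set $\mathcal X$ contains every LL solution in (1). The decoupled BLP has value $L^*=\inf_{\mathcal X}L$.

Applying a strictly increasing function to a penalty changes neither $G$ nor $\mathcal X$. We may therefore square the group norms. In particular, the elastic net has the same $G$ and $\mathcal X$ as the SGL with $M=1$.

### 2.2 Relaxation, Penalization and Algorithm

The constraint violation of $z=(x,r)$ is

$$g(z)=\max_i\{0,\ l(x)-v(r),\ P_i(x)-r_i\}.$$

The relaxed and penalized problems have values

$$L_\epsilon=\inf\{L(x):G(x)\le\epsilon\},\qquad \Phi_\alpha=\inf_{x,\ r\ge0}\{L(x)+\alpha g(x,r)\}.$$

Since $v$ is nonincreasing, $L_\epsilon$ is also the value under the constraints $P(x)\le r$ and $l(x)-v(r)\le\epsilon$.

At $z^k$, VF-iDCA linearizes $v$ using a subgradient at $r^k$. This turns $g$ into a convex function $g_k\ge g$ with $g_k(z^k)=g(z^k)$. It then approximately minimizes

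$$\phi_k(z)=L(x)+\alpha_kg_k(z)+\tfrac\rho2\|z-z^k\|^2$$

over $\Sigma=\mathbb R^n\times\mathbb R^J_+$, in the sense that

$$\operatorname{dist}\big(0,\partial\phi_k(z^{k+1})+\mathcal N_\Sigma(z^{k+1})\big)\le\tfrac{\rho}{\sqrt2}\|z^k-z^{k-1}\|.\tag{2}$$

Here $\mathcal N_\Sigma$ is the normal cone, and we take $z^{-1}=z^0$. The update satisfies $\alpha_{k+1}\in\{\alpha_k,\alpha_k+\delta_\alpha\}$. The algorithm stops only if $g_k(z^{k+1})<tol$.

## 3. Theoretical Investigations

All proofs are in Appendix A.

### 3.1 An Error Bound Uniform in the Hyperparameters

Call a function *polyhedral* if it is a maximum of finitely many affine functions. Call it *curved* if it equals $h(Bx)$, where $B$ is a matrix and $h$ is finite and strongly convex on every ball. Least squares losses, logistic losses and squared group norms are curved.

**Assumption 3.1.** We have $l=f_0+p_0$, where $p_0$ is polyhedral and $f_0$ is absent or curved. Each $P_i$ is a strictly increasing function of some $f_i$ that is polyhedral or curved. The number of curved functions among $f_0,\dots,f_J$ is $q$.

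The SGL has $q=J$ and the elastic net has $q=2$. The hold-out support vector machine has $q=1$, even with a tuned bound on each coefficient.

**Theorem 3.1 (Uniform error bound).** Under Assumption 3.1, for every bounded set $\mathcal B$ there is a constant $C$, depending on $\mathcal B$ and the data, such that

$$\operatorname{dist}(x,\mathcal X)\le C\,G(x)^{1/(q+1)}\qquad\text{for all }x\in\mathcal B.$$

The proof sorts the multipliers of the curved functions and discards those below a geometric sequence of thresholds. Separating weights by scale is an idea familiar from layered least squares (Vavasis and Ye, 1996).

**Corollary 3.1.** Let Assumption 3.1 hold and let $x$ range over a bounded set. There is a constant $C$ with the following properties.

(a) $L(x)\ge L^*-CG(x)^{1/(q+1)}$.

(b) Suppose the model is the SGL, or all $r_i$ are at least a fixed $r_{\min}>0$. Then $G(x)\le Cg(x,r)$. If also $q\ge1$, then $L(x)+\alpha g(x,r)\ge L^*-C\alpha^{-1/q}$ for all $\alpha>0$.

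In the setting of (b), any point at which VF-iDCA stops is thus within $O(tol^{1/(q+1)})$ of a trained model. This needs no bound on the penalty parameters.

### 3.2 Matching Lower Bounds for the Sparse Group Lasso

Fix $M\ge1$ and $J=M+1$. The instance has $3M$ coefficients,

$$x=(\xi_1,\dots,\xi_M,\ \eta_1,\dots,\eta_{M-1},\ \zeta_1,\dots,\zeta_M,\ s).$$

There are $2M$ training examples, all with response $1$. With $\eta_0:=0$, the design is given by

$$(Ax)_k=\tfrac12\xi_k+\eta_{k-1},\qquad (Ax)_{M+k}=\tfrac12\xi_k+\zeta_k+\tfrac sM,\qquad k=1,\dots,M.\tag{3}$$

Group $k<M$ is $\{\xi_k,\eta_k\}$, and group $M$ is $\{\xi_M,\zeta_1,\dots,\zeta_M,s\}$. The matrix $A$ is nonnegative, and each column sums to one.

Let $x^*$ have all $\xi_k=1$ and all other coordinates zero. It solves the LL problem in (1) for $\lambda=(0,\dots,0,\frac12)$, because $A^\top(b-Ax^*)=\frac12\mathbf 1$. Define $\nu$ by

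$$\langle\nu,x\rangle=s-\frac1M\sum_k\zeta_k,\qquad\text{so that }\|\nu\|^2=1+\frac1M\le2.$$

Near $x^*$, all trained models lie on one side of the hyperplane $\nu^\perp$, while models with a very small gap lie on the other.

**Lemma 3.1.** If $x\in\mathcal X$ and $\|x-x^*\|<1/3$, then $\langle\nu,x\rangle\le0$.

**Lemma 3.2.** For each $\delta\in(0,1/130]$ there is a point $x^\delta$ with

$$\langle\nu,x^\delta\rangle=\delta,\qquad\|x^\delta-x^*\|^2\le13\delta^2,\qquad G(x^\delta)\le\delta^2(3\delta/J)^M\le2\delta^{J+1}.$$

Moreover, $\operatorname{dist}(x^\delta,\mathcal X)\ge\delta/\sqrt2$.

Hence the exponent in Theorem 3.1 cannot be increased for any $q\ge2$. A least squares validation loss is enough to expose this.

**Theorem 3.2 (Sharp rates).** Use the training data (3) and $L(x)=\frac12\|x-x^*-\nu/10\|^2$. Then $x^*$ is the unique optimal model of both (1) and the decoupled BLP. For all $\epsilon,\alpha>0$,

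$$L^*-L_\epsilon\ge\frac1{20}\min\Big\{\frac1{130},\Big(\frac\epsilon2\Big)^{1/(J+1)}\Big\},\qquad L^*-\Phi_\alpha\ge\frac1{40}\min\Big\{\frac1{130},(80\alpha)^{-1/J}\Big\}.$$

For fixed $J$, these differences are $\Theta(\epsilon^{1/(J+1)})$ as $\epsilon\to0$ and $\Theta(\alpha^{-1/J})$ as $\alpha\to\infty$. The largest $\vartheta$ for which $x^*$ minimizes $L+\alpha G^\vartheta$ with some finite $\alpha$ is $1/(J+1)$.

For example, take $M=30$, a size used in the experiments of Gao et al. (2022). The point $x^{1/130}$ has gap below $10^{-98}$. Yet its validation loss is more than 7% below that of every trained model.

**Remark 1.** The effect survives perturbations that are small relative to $\epsilon$. Suppose $l$ changes by at most $\epsilon'$ on an origin-centered $\ell_1$-ball containing $\{L\le L^*\}$. Then $G$ changes by at most $2\epsilon'$ there. For $\epsilon>2\epsilon'$, the new relaxation error is at least $L_{2\epsilon'}-L_{\epsilon-2\epsilon'}$. This remains $\Omega(\epsilon^{1/(J+1)})$ when $\epsilon'/\epsilon$ is below a constant depending on $J$.

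### 3.3 Consequences for Iterates and for Fixed Radii

Theorem 3.2 concerns optimal values. The next result concerns the iterates themselves.

**Theorem 3.3 (Iteration lower bound).** Use the training data (3), let $\delta\in(0,1/130]$, and take $L(x)=\frac12\|x-x^\delta\|^2$. Run VF-iDCA from $(x^\delta,P(x^\delta))$ with any positive parameters. Every iterate with

$$\alpha_0+k\delta_\alpha\le\frac1{32}\Big(\frac J{3\delta}\Big)^{J-1}$$

satisfies $\operatorname{dist}(x^k,\mathcal X)\ge\delta/3$.

Theorem 3.1 lets the nearby trained model have different radii. Without this freedom, the classical repeated squaring example for quadratic inequalities appears inside the same instance.

**Proposition 3.1.** For the data (3) and $r^*=P(x^*)$, we have $S_c(r^*)=\{x^*\}$. For each $a\in(0,1/4]$ there is a point $x$ with

$$P(x)\le r^*,\qquad l(x)-v(r^*)=a^{2^M},\qquad\|x-x^*\|\ge2a.$$

## 4. Extension to Generic Designs

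The design (3) has structured collinearity. Generic wide designs behave better, but still have no quadratic error bound.

**Theorem 4.1.** Consider the SGL with $n\ge N+M$, all groups of size at least two, and a fixed $b\ne0$. For Lebesgue-almost every $A\in\mathbb R^{N\times n}$:

(a) On every bounded set, $\operatorname{dist}(x,\mathcal X)\le CG(x)^{1/3}$ for some $C$.

(b) No larger exponent is valid on any neighborhood of the minimum-norm solution of $Ax=b$.

The synthetic elastic net and SGL experiments of Gao et al. (2022) satisfy these size conditions. The theorem concerns the error bound, and the relaxation may converge faster for a particular validation loss.

## 5. Conclusion

Under Assumption 3.1, a small value function gap certifies that a trained model is nearby. For the SGL, the best worst-case exponent is $1/(J+1)$. No sharper analysis of the relaxed or penalized problem can remove this dependence on $J$ without further assumptions on the data. Our results do not cover the nuclear norm, or cross-validation with a radius shared among folds.

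## A. Detailed Proofs

### A.1 Proof of Theorem 3.1

We use two classical facts.

- **Hoffman (1952).** The distance to a nonempty polyhedron $\{y:Ey\le e\}$ is at most a constant times the constraint violation. The constant depends only on $E$.
- **Sion (1958).** For a continuous convex-concave function on a product of convex sets, the minimum and supremum commute if the minimization domain is compact.

Let $\mathcal C\subseteq\{0,\dots,J\}$ index the curved functions $f_i=h_i\circ B_i$. For $x\in\mathcal B$ put

$$D'=\{y:f_i(y)\le f_i(x)\text{ for all }i\in\{1,\dots,J\}\setminus\mathcal C\},\qquad D=D'\cap\{y:\|y-x\|_\infty\le1\}.$$

All the sets $D$ lie in one ball. On that ball, let $\Lambda$ be a Lipschitz constant of $p_0$ and all $f_i$. Let $\sigma>0$ be a strong convexity modulus of each $h_i$ on the image of the ball.

For $T\subseteq\mathcal C$, let $B_T$ stack the matrices $B_i$, $i\in T$. The systems

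$$\{y\in D:B_Ty=u\}\qquad\text{and}\qquad\{y\in D:B_Ty=u,\ p_0(y)\le t\}$$

depend on $x,u,t$ only through their right-hand sides. They therefore have a common Hoffman constant $H$, valid for all $T$.

**Lemma A.1.** Let $w_i\ge\omega>0$ for $i\in T$. Put $F_T=p_0+\sum_{i\in T}w_if_i$ and $S=\arg\min_DF_T$. For $y\in D$ and $\Delta=F_T(y)-\min_DF_T$,

$$\operatorname{dist}(y,S)\le C_1\big(\Delta+\sqrt{\Delta/\omega}\big),$$

where $C_1$ depends only on $H,\Lambda,\sigma$. If $T=\varnothing$, the square root is omitted.

*Proof.* Take $\hat y\in S$ and let $e=\|B_T(y-\hat y)\|$. Strong convexity at the midpoint of $y$ and $\hat y$ gives $0\le\Delta/2-\sigma\omega e^2/8$. Thus $e\le2\sqrt{\Delta/(\sigma\omega)}$, and $e=0$ if $T=\varnothing$.

By Hoffman's bound, some $y'\in D$ has $B_Ty'=B_Ty$ and $\|y'-\hat y\|\le He$. Since $p_0(y)-p_0(y')=F_T(y)-F_T(y')\le\Delta$, we get

$$p_0(y)-p_0(\hat y)\le\Delta+\Lambda He.$$

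The set $S$ contains every $y''\in D$ with $B_Ty''=B_T\hat y$ and $p_0(y'')\le p_0(\hat y)$. Hoffman's bound now gives $\operatorname{dist}(y,S)\le H(e+\Delta+\Lambda He)$. ∎

Set

$$K=q\Lambda+1,\qquad c=\min\{1,1/(2C_1K)\},\qquad C_2=2/c+4C_1^2K.$$

We may assume $\epsilon:=G(x)>0$. Put $\tau=\epsilon^{1/(q+1)}$. Since $\operatorname{dist}(\cdot,\mathcal X)$ is bounded on $\mathcal B$, it suffices to treat $C_2\tau<1$. In particular, $\tau<1$.

*Step 1: choose weights.* By the definition of $G$,

$$\min_{y\in D}\ \sup_{w\ge0}\Big\{l(y)+\sum_{i\in\mathcal C\setminus\{0\}}w_i\big(f_i(y)-f_i(x)\big)\Big\}\ge l(x)-\epsilon.$$

Exchange the minimum and supremum, and set $w_0=1$ if $0\in\mathcal C$. We obtain weights such that $F=p_0+\sum_{i\in\mathcal C}w_if_i$ satisfies $F(x)-\min_DF\le2\epsilon$.

*Step 2: discard small weights.* Sort the weights as $w_{(1)}\ge\dots\ge w_{(q)}$. Let $j\in\{0,\dots,q\}$ be largest such that $w_{(i)}\ge c\tau^{i-1}$ for all $i\le j$. Let $T$ index the first $j$ weights.

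The retained weights are at least $\omega=c\tau^{j-1}$, and the others are below $c\tau^j$. Every weight of size at least $1$ is retained, so $F_T=l+\sum_{i\in T\setminus\{0\}}w_if_i$.

*Step 3: find a nearby minimizer.* As in Ekeland's principle, let $x'$ minimize $F+c\tau^q\|\cdot-x\|$ on $D$. Step 1 gives $\|x'-x\|\le2\tau/c$.

Let $\hat y$ be the projection of $x'$ onto $S=\arg\min_DF_T$, and put $d=\|x'-\hat y\|$. Comparing $x'$ with $\hat y$ gives

$$F_T(x')-F_T(\hat y)\le(q\Lambda c\tau^j+c\tau^q)\,d\le Kc\tau^jd.$$

Lemma A.1 yields $d\le d/2+C_1\sqrt{K\tau d}$. Hence $d\le4C_1^2K\tau$ and $\|\hat y-x\|\le C_2\tau<1$.

*Step 4: the minimizer is trained.* The box constraint is inactive at $\hat y$. By convexity, $\hat y$ minimizes $F_T$ on all of $D'$. If $P(y)\le P(\hat y)$, then $y\in D'$ and $f_i(y)\le f_i(\hat y)$ for all $i\ge1$. Thus $F_T(y)\ge F_T(\hat y)$ implies $l(y)\ge l(\hat y)$. This shows $\hat y\in\mathcal X$. ∎

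### A.2 Proof of Corollary 3.1

Part (a) follows from Theorem 3.1, since $L$ is Lipschitz on bounded sets.

For (b), write $g=g(x,r)$, so that $P(x)\le r+g\mathbf 1$. If all $r_i\ge r_{\min}$, then convexity and monotonicity of $v$ give

$$G(x)\le g+v(r)-v(r+g\mathbf 1)\le g+\frac{2g}{r_{\min}}\Big(v\big(\tfrac{r_{\min}}2\mathbf 1\big)-\inf l\Big).$$

For the SGL, take any $y$ with $P(y)\le P(x)$. Shrink each group, and then the whole vector, to obtain $y'$ with $P(y')\le r$ and $\|y-y'\|\le Jg$. Both points have $\ell_1$-norm at most $\|x\|_1$, so they lie in a fixed bounded set. Hence

$$l(y)\ge l(y')-O(g)\ge v(r)-O(g)\ge l(x)-O(g).$$

In both cases $G(x)=O(g)$. The last claim follows from (a), because $\sup_{g\ge0}(Cg^{1/(q+1)}-\alpha g)$ is a constant multiple of $\alpha^{-1/q}$. ∎

### A.3 Proof of Lemma 3.1

We first record two facts valid for any SGL instance. Given $\mu,w_1,\dots,w_M\ge0$, put

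$$F=l+\mu\|\cdot\|_1+\tfrac12\sum_mw_m\|(\cdot)^{(m)}\|^2,$$

and let $W$ be the diagonal matrix with entry $w_m$ on group $m$. If $P(y)\le P(x)$, then $l(x)-l(y)\le F(x)-F(y)$. Hence

$$G(x)\le F(x)-\inf F.\tag{4}$$

Next, if $x\in\mathcal X$ has no zero group, then the origin is a Slater point for the radii $P(x)$. So $x$ minimizes such an $F$, which means

$$A^\top(b-Ax)=Wx+u,\qquad u\in\mu\,\partial\|x\|_1.\tag{5}$$

Now let $x$ be as in the lemma. All $\xi_k$ are positive, so (5) applies. The rows of $A$ have norm at most $3/2$, so $b-Ax>0$ and hence $A^\top(b-Ax)>0$. By (5), no coordinate of $x$ is negative.

Put $\theta=b-Ax-\mu\mathbf 1$. Since $A^\top\mathbf 1=\mathbf 1$, we have $A^\top\theta\le Wx$, with equality at every positive coordinate of $x$.

Suppose $s>\frac1M\sum_k\zeta_k$. Then $s>0$, and the conditions for $s$ and $\zeta_k$ give

$$w_Ms=\frac1M\sum_k\theta_{M+k},\qquad\theta_{M+k}\le w_M\zeta_k.$$

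These force $w_M=0$, and then $\theta_{M+k}=0$ for every $k$.

Whenever $w_k=0$, the condition for $\xi_k$ gives $\theta_k=-\theta_{M+k}=0$. The two predictions in (3) then agree, so

$$\eta_{k-1}=\zeta_k+s/M>0.$$

If $k\ge2$, the condition for $\eta_{k-1}$ reads $w_{k-1}\eta_{k-1}=\theta_k=0$, so $w_{k-1}=0$. Descending from $k=M$ to $k=1$ yields $\eta_0>0$, a contradiction. ∎

### A.4 Proof of Lemma 3.2

We construct a trained model whose group weights decay geometrically, and then perturb its last group.

Let $\beta=\delta/J$. For $\kappa\in[0,\beta]$, put $t=\kappa+\beta(1+1/M)\le3\beta$ and $\xi=1-2t\ge1/2$. Define recursively

$$\theta_1=t,\qquad w_k=\frac{\theta_k+\kappa}{2\xi}\quad(k\le M),\qquad\theta_{k+1}=\frac{tw_k}{1+w_k}\quad(k<M).$$

With $w_0:=1$, we have $0<w_k\le3\beta w_{k-1}+\kappa$. Therefore $w_M\le(3\beta)^M+2\kappa$.

The continuous function $\kappa\mapsto\beta w_M-\kappa$ is positive at $0$ and negative at $\beta$. Fix a zero. Then $\kappa=\beta w_M$, and so $w_M\le2(3\beta)^M$.

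Define $\bar x>0$ by $\xi_k=\xi$, $\eta_k=t/(1+w_k)$ and $\zeta_k=s=\beta$. The vector $b-A\bar x-\frac12\mathbf 1$ has entry $\theta_k$ in row $k$ and entry $\kappa$ in row $M+k$. For $\mu=\frac12$, condition (5) consists of the equations

$$\tfrac12(\theta_k+\kappa)=w_k\xi,\qquad\theta_{k+1}=w_k\eta_k,\qquad\kappa=w_M\beta.$$

All of them hold, so $\bar x$ minimizes $F$.

Let $d$ have entry $-\beta$ at each $\zeta_k$, entry $M\beta$ at $s$, and zeros elsewhere. Put $x^\delta=\bar x+d$. Then $Ad=0$, $\|x^\delta\|_1=\|\bar x\|_1$, $\langle\bar x,d\rangle=0$ and $\|d\|\le\delta$. By (4),

$$G(x^\delta)\le\tfrac12w_M\|d\|^2\le\delta^2(3\delta/J)^M\le2\delta^{J+1}.$$

At $x^\delta$ we have $\zeta=0$ and $s=\delta$. Thus $\langle\nu,x^\delta\rangle=\delta$ and

$$\|x^\delta-x^*\|^2\le M(6\beta)^2+M(3\beta)^2+\delta^2\le13\delta^2.$$

By Lemma 3.1, trained models within $1/3$ of $x^*$ are at distance at least $\delta/\|\nu\|\ge\delta/\sqrt2$ from $x^\delta$. All others are at distance at least $1/3-\sqrt{13}\,\delta>\delta$. ∎

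### A.5 Proof of Theorem 3.2

We have

$$L(x)-L(x^*)=\tfrac12\|x-x^*\|^2-\tfrac1{10}\langle\nu,x\rangle.$$

If $L(x)\le L(x^*)$, then $\|x-x^*\|\le\|\nu\|/5<1/3$. For $x\in\mathcal X$, Lemma 3.1 then forces $x=x^*$. Since $x^*$ is feasible for (1), it is the unique optimal model of both problems.

For $\delta\le1/130$, Lemma 3.2 gives

$$L(x^\delta)\le L^*-\delta/20,\qquad g(x^\delta,P(x^\delta))=G(x^\delta)\le2\delta^{J+1}.$$

For the first lower bound, take the largest $\delta\le1/130$ with $2\delta^{J+1}\le\epsilon$. For the second, take the largest with $2\alpha\delta^J\le1/40$. The matching upper bounds are Corollary 3.1 on the ball $\{L\le L^*\}$.

Part (a) of that corollary shows that $x^*$ minimizes $L+\alpha G^{1/(J+1)}$ for large $\alpha$. If $\vartheta>1/(J+1)$, then $G(x^\delta)^\vartheta=o(\delta)$, so no finite $\alpha$ suffices. ∎

### A.6 Proof of Theorem 3.3

We begin with the descent estimate of Ye et al. (2023, Lemma 1). Strong convexity of $\phi_k$ and (2) give

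$$\phi_k(z^{k+1})\le\phi_k(z^k)+\tfrac\rho4\|z^k-z^{k-1}\|^2.$$

Put $U_k=L(x^k)+\frac\rho4\|z^k-z^{k-1}\|^2\ge0$. Since $g_k\ge g$, with equality at $z^k$,

$$U_{k+1}+\alpha_kg(z^{k+1})\le U_k+\alpha_kg(z^k).$$

As $\alpha_k$ is nondecreasing, the sequence $U_k/\alpha_k+g(z^k)$ is nonincreasing. Its initial value is $G(x^\delta)$. In the stated range of $k$, therefore,

$$\|x^k-x^\delta\|^2\le2\alpha_k\delta^2(3\delta/J)^{J-1}\le\delta^2/16.$$

Lemma 3.2 gives $\operatorname{dist}(x^k,\mathcal X)\ge\delta/\sqrt2-\delta/4\ge\delta/3$. ∎

### A.7 Proof of Proposition 3.1

Here $r^*=(1,\dots,1,M)$. Since $l$ is strictly convex in $Ax$, every point of $S_c(r^*)$ has $Ax=Ax^*=\frac12\mathbf 1$. Thus $\xi_1=1$. Whenever $\xi_k=1$, the rest of group $k$ vanishes, and for $k<M$ equation (3) gives $\xi_{k+1}=1$. Hence $S_c(r^*)=\{x^*\}$.

Put $a_k=a^{2^{M-1-k}}$ for $0\le k<M$, so that $a_k^2=a_{k-1}$ for $k\ge1$. Take

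$$\xi_k=1-2a_{k-1},\qquad\eta_k=a_k\ (k\ge1),\qquad\zeta_1=2a_0,\qquad\zeta_k=a_{k-1}\ (k\ge2),\qquad s=0.$$

Rows $1$ and $M+1$ predict $\frac12-a_0$ and $\frac12+a_0$, and all other rows predict $\frac12$. Therefore $\|x\|_1=\mathbf 1^\top Ax=M$ and $l(x)-v(r^*)=a_0^2=a^{2^M}$.

The squared norm of group $k<M$ is $(1-2a_{k-1})^2+a_{k-1}\le1$. That of group $M$ is at most $(1-2a)^2+8a^2\le1$. Finally, $|\xi_M-1|=2a$. ∎

### A.8 Proof of Theorem 4.1

**(a)** Let $A_j$ denote the columns of $A$. For almost every $A$, any $N$ columns are independent. Also, for any $N+1$ distinct indices and any signs, the vectors $(\pm A_j,-1)$ are independent.

Consequently, for $\theta\ne0$ and $\mu\ge0$, at most $N$ indices satisfy $|A_j^\top\theta|=\mu$. By homogeneity and compactness, there is $c>0$ such that

$$E(\theta,\mu)=\big\{j:\big||A_j^\top\theta|-\mu\big|\le c\|\theta\|\big\}$$

has at most $N$ elements for all such $\theta,\mu$.

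Let $x$ lie in a bounded set. It suffices to treat $0<\epsilon:=G(x)\le1$. Put $\tau=\epsilon^{1/3}$.

Increase all the radii $P(x)$ by an amount in $(0,1]$, small enough that $v$ falls by at most $\epsilon$. This is possible because the feasible sets are compact. With the group constraints squared, Slater's condition gives a function $F$ as in Section A.3 and a minimizer $\bar x\in\mathcal X$ of $F$ such that

$$\|\bar x\|_1\le\|x\|_1+1,\qquad F(x)-F(\bar x)\le2\epsilon.$$

Write $d=x-\bar x$ and $\theta=b-A\bar x$. Let $R$ be a uniform bound on all $|\bar x_j|$ and $|d_j|$. With $u$ from (5) at $\bar x$, expansion gives

$$2\epsilon\ge\tfrac12\|Ad\|^2+\sum_j\big(\tfrac12W_{jj}d_j^2+\mu|x_j|-u_jx_j\big).\tag{6}$$

Every summand is nonnegative.

If $\|\theta\|\le\tau$, then $\|b-Ax\|\le3\tau$. Since $A$ has full row rank, $x$ is within $O(\tau)$ of a solution of $Ay=b$. Every such solution belongs to $\mathcal X$.

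If $\|\theta\|>\tau$, take $j\notin E(\theta,\mu)$. By (5), one of the following holds:

- $\bar x_j=0$ and $|u_j|<\mu-c\tau$;
- $W_{jj}|\bar x_j|>c\tau$.

In either case the $j$th summand of (6) is at least $c\tau d_j^2/(2R)$. Hence $|d_j|=O(\sqrt{\epsilon/\tau})=O(\tau)$.

The columns indexed by $E(\theta,\mu)$ are independent, and $\|Ad\|\le2\sqrt\epsilon$. The remaining coordinates of $d$ are therefore $O(\tau)$ as well. There are finitely many index sets, so the constants are uniform.

**(b)** It suffices to argue almost surely for a standard Gaussian $A$. Let $x_0=A^\top(AA^\top)^{-1}b$. By rotation invariance, $x_0/\|x_0\|$ is uniform on the sphere. Given this direction, $\operatorname{range}A^\top$ is distributed as the span of $x_0$ and $N-1$ independent Gaussian vectors.

Let $V$ be the span of the $M$ group restrictions of $x_0$, padded with zeros. Almost surely the coordinates of $x_0$ are nonzero and have distinct absolute values. Since all groups have size at least two, $V$ contains neither $\operatorname{sign}(x_0)$ nor any coordinate vector. Since $N+M\le n$, the same is almost surely true of $V+\operatorname{range}A^\top$.

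We can thus choose $d$ orthogonal to this sum such that

$$Ad=0,\qquad\langle d^{(m)},x_0^{(m)}\rangle=0,\quad d^{(m)}\ne0\ \text{ for all }m,\qquad\langle d,\operatorname{sign}(x_0)\rangle>0.$$

The ridge solution $\bar x_\delta=A^\top(AA^\top+\delta I)^{-1}b$ satisfies $\bar x_\delta=x_0+O(\delta)$ and $\|b-A\bar x_\delta\|=\Theta(\delta)$. Put $x_\delta=\bar x_\delta+K\delta d$. Fix $K$ large enough that $\langle d^{(m)},x_\delta^{(m)}\rangle\ge\delta$ for all $m$ and all small $\delta$. Applying (4) with $F=l+\frac\delta2\|\cdot\|^2$ gives

$$G(x_\delta)\le\tfrac12K^2\|d\|^2\delta^3.$$

For a small fixed $c'>0$ and all small $\delta$, every $y$ within $c'\delta$ of $x_\delta$ satisfies

$$Ay\ne b,\qquad\operatorname{sign}(y)=\operatorname{sign}(x_0),\qquad\langle d^{(m)},y^{(m)}\rangle>0\ \text{ for all }m.$$

If such a $y$ were trained, the inner product of (5) with $d$ would give

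$$0=\sum_mw_m\langle d^{(m)},y^{(m)}\rangle+\mu\langle d,\operatorname{sign}(x_0)\rangle.$$

All weights would then vanish. By (5) and the full row rank of $A$, this implies $Ay=b$, a contradiction.

Hence $\operatorname{dist}(x_\delta,\mathcal X)\ge c'\delta$, while $G(x_\delta)=O(\delta^3)$ and $x_\delta\to x_0$. ∎
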